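# Quantum stochastic gradient descent in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerenidis and Prakash showed that a quantum computer can follow $\tau$ steps of gradient descent with affine gradients at a cost polynomial in $\tau$. If the matrix changes from step to step, their method makes $O(\tau^2)$ calls to a single step, and the later methods known to us are at least linear in $\tau$. We show that any $\tau$ positive semidefinite steps can be applied to error $\epsilon$ with $O(\sqrt{\tau\log(1/\epsilon)})$ calls. The matrices need not commute, vary slowly or have a spectral gap. This lowers the cost of their iterative method to $\widetilde O(\tau^{3/2})$. We then give two algorithms for the final iterate of stochastic gradient descent on weighted least squares. The first makes $\widetilde O(\Lambda\sqrt\tau)$ calls for any order of the batches. The second makes $\widetilde O(\Lambda\mu)$ calls for a random order, where $\mu$ is the block encoding normalization of the matrix of all the batches. The parameter $\Lambda$ is constant for a consistent system whose final iterate is comparable in norm to a solution. All these bounds are optimal up to logarithmic factors, and the first is optimal up to a constant.

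## I. INTRODUCTION

The algorithm of Harrow, Hassidim and Lloyd [1] prepares the solution of a linear system as a quantum state. Large learning problems, however, are usually solved by iterating over small batches of data. Kerenidis and Prakash [2] introduced a quantum framework for such iterations. It prepares a state proportional to

$$\theta_\tau=\theta_0+\sum_{t=0}^{\tau-1}r_t,\qquad r_t=S_tr_{t-1},\tag{1}$$

where the $S_t=I-\alpha A_t$ are contractions and the step size is absorbed into $r_0$.

Their main theorem prepares this state with $O(\tau/\|\theta_\tau\|)$ calls to a *multistep* unitary that maps $r_0$ to $r_t$. When the matrices differ, the multistep unitary applies them in sequence. The total is then $O(\tau^2/\|\theta_\tau\|)$ steps.

It has since become standard that the $\tau$-th power of one symmetric matrix takes only about $\sqrt\tau$ calls [3, 4]. That argument approximates $x^\tau$ by a polynomial, so it relies on a common eigenbasis. In this work we obtain the same square root for arbitrary sequences of matrices. For batches in random order we obtain a further saving.

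### A. The input model

We write $|v\rangle$ for the unit vector proportional to $v$. A unitary *block encodes* a matrix $M$ if it acts as $M$ between the subspaces in which designated flag qubits are zero. Calls to a unitary include controlled and inverse calls. The notation $\widetilde O$ hides polylogarithmic factors in all parameters, including inverse errors. As in [2], we ignore the rounding of stored numbers and rotation angles.

**Definition 1.** Let $0<\nu\le1$, and let $S_1,\dots,S_\tau$ be symmetric matrices with $-(1-\nu)I\preceq S_t\preceq I$. A *quantum step* is a unitary $V=\sum_t|t\rangle\langle t|\otimes V_t$ in which $V_t$ block encodes $S_t$.

This is the step of [2], without the increment of the time register. For $A_t\succeq0$, the usual condition $\alpha\|A_t\|\le1$ gives $\nu=1$. Smaller $\nu$ allows step sizes approaching the stability limit.

A QRAM data structure is *efficient* if it has nearly linear size and polylogarithmic update time. The efficient structures of [2] block encode $A/\mu(A)$ in polylogarithmic time [5]. Here $\mu(A)$ is either $\|A\|_F$ or $\sqrt{s_{2p}(A)s_{2(1-p)}(A^T)}$ for a chosen $p\in[0,1]$, where $s_q(A)=\max_i\sum_{j:a_{ij}\ne0}|a_{ij}|^q$.

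### B. Quantum iterative methods

**Result 1** [Theorem III.1 and Corollary III.4]. *The multistep unitary can be implemented to error $\epsilon$ with $O(\sqrt{\tau\log(1/\epsilon)/\nu})$ calls to $V$. For constant $\nu$, the state $|\theta_\tau\rangle$ of (1) can be prepared with $\widetilde O(\tau^{3/2}/\|\theta_\tau\|)$ calls.*

The idea is that a positive semidefinite contraction cannot move a vector without shortening it. The squared increments of a trajectory therefore have a bounded sum. Moreover, a reflection that exchanges $x$ and $y$ also maps $x-zy$ to $y-zx$. For $z$ near $1$ these vectors are short, so one call in superposition makes progress on all the steps together.

### C. Applications to stochastic gradient descent

Let $X_t$ and $y_t$ be the examples and labels of batch $t$. We multiply each example and its label by the square root of its weight times the step size. Stochastic gradient descent for weighted least squares then reads

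$$\theta_0=0,\qquad g_t=X_t\theta_{t-1}-y_t,\qquad\theta_t=\theta_{t-1}-X_t^Tg_t,\tag{2}$$

with $\theta_t\in\mathbb R^n$. We assume $\|X_t\|\le1$. When the batches differ, the increments of (2) do not obey the homogeneous recurrence in (1), so we treat (2) directly.

Let $X$ and $y$ be obtained by stacking all $\tau$ batches. We assume a unitary that prepares $|y\rangle$, and a known $\Lambda\ge1$ such that

$$D:=\min_\theta\big(\|\theta\|^2+\|X\theta-y\|^2\big)^{1/2}\le\Lambda\|\theta_\tau\|.\tag{3}$$

For example, $\Lambda=2$ is valid if $y=X\theta^*$ and $\|\theta_\tau\|\ge\|\theta^*\|/2$.

**Result 2** [Theorem IV.2]. *For any sequence of batches, $|\theta_\tau\rangle$ can be prepared with $O(\Lambda\sqrt\tau\log(\Lambda/\epsilon))$ calls to a block encoding of $\bigoplus_tX_t$.*

**Result 3** [Theorem IV.3]. *If the batches are in random order, then with high probability over the order, $|\theta_\tau\rangle$ can be prepared with $\widetilde O(\Lambda\mu)$ calls to any block encoding of $X/\mu$ with $\mu\ge1$.*

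Result 3 gives the iterate for the order that was actually drawn. Suppose, for instance, that the data matrix has $m$ unit rows and at most $s$ nonzero entries per column. Then $\tau\ge m$ steps of the randomized Kaczmarz method take time $\widetilde O(\Lambda\sqrt{s\tau/m})$ in the QRAM data structure model.

Section V proves matching lower bounds. It also shows that Result 3 fails for worst-case orders, which can require $\Omega(\mu^2)$ calls.

### D. Related work and discussion

Square-root fast-forwarding is known for a fixed matrix [3, 4, 6], and fast direct solvers for least squares appear in [5]. For varying matrices, the quantum row-iteration methods [7, 8] are at least linear in $\tau$. General solvers for time-dependent differential equations [9–11] are likewise at least linear in the evolution time. Optimal linear system solvers [12, 13] do not remove this factor, because the usual linear system for a trajectory has condition number of order $\tau$. The sublinear bounds of [14] assume strict dissipation at all times, which fails for rank-deficient batches. To our knowledge, no sublinear bound was known for general sequences.

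Several of our ideas have earlier sources.

- The closest precedent for Result 1 is the bomb query theorem of Lin and Lin [15]. It gives a square-root saving for Boolean query algorithms whose measurements rarely give the unexpected outcome.
- Our circuit is a transducer in the sense of Belovs, Jeffery and Yolcu [16], and we use their way of feeding the input in small portions. See [17] for recent high-precision applications of transducers.
- The linear systems in Section IV adapt the scaled augmented system for least squares [18].
- Result 3 uses the standard dyadic decomposition of prefix sums. Its mirror argument is a discrete substitute for Kaplan's use of the Hilbert transform in parabolic equations [19].

Our speedups use superposition access to many batches, whereas the stochastic method of [2] can hold one batch at a time. If the memory holds $B$ consecutive batches, applying Result 1 to each window gives a multistep unitary with $\widetilde O(\tau/\sqrt B)$ calls for constant $\nu$. As in [2], the outputs are quantum states. Our lower bounds count oracle calls and do not constrain arbitrary preprocessing.

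## II. QUANTUM PRELIMINARIES

### A. Quantum algorithms

Throughout, $0<\epsilon\le1/3$. We freely form sums, products, transposes and block matrices from a constant number of block encodings [4].

**Theorem II.1** (Amplitude amplification [4, 20, 21]).

(i) *A flagged component of norm $a$ in the output of a circuit can be prepared with $O(1/a)$ expected calls to the circuit.*

(ii) *Suppose a circuit block encodes $\widetilde U/2$, where $\|\widetilde U-U\|\le\epsilon$ and $U$ is an isometry. Then three calls and two reflections implement $U$, with clean workspace, to error $O(\sqrt\epsilon)$.*

**Theorem II.2** (Linear systems [12]). *Suppose $M/s$ is block encoded and $s\|M^{-1}\|\le\kappa$. With $O(\kappa\log(1/\epsilon))$ calls to this encoding and to a preparation of $|b\rangle$, a circuit outputs $|M^{-1}b\rangle$ to error $\epsilon$, with heralded constant success probability.*

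Suppose a designated block of $M^{-1}b$ has at least a $1/R$ fraction of its norm. Running Theorem II.2 with error $\mathrm{poly}(\epsilon/R)$ and amplifying prepares that block to error $\epsilon$. The expected number of calls is

$$O\big(R\kappa\log(R/\epsilon)\big).\tag{4}$$

We also need one probabilistic tool.

**Theorem II.3** (Matrix Chernoff bound [22]). *Let $Y_i\succeq0$ be independent $d\times d$ matrices with $\|Y_i\|\le R$ and $\sum_i\mathbb EY_i=I$. The spectrum of $\sum_iY_i$ lies in $[1/2,2]$ except with probability $2de^{-1/(8R)}$.*

### B. A data structure for chains of rotations

We take $\tau$ to be a power of two, adding identity steps or zero batches if necessary.

**Lemma II.4.** *Let $z_t\in[0,1]$ and $c_t=\sqrt{1-z_t^2}$. Define an orthogonal map $C:(u_0,b_1,\dots,b_\tau)\mapsto(u_\tau,a_1,\dots,a_\tau)$ by*

$$u_t=z_tu_{t-1}+c_tb_t,\qquad a_t=c_tu_{t-1}-z_tb_t.\tag{5}$$

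*An efficient QRAM data structure for the $z_t$ allows $C$ to be applied in time $\mathrm{polylog}(\tau)$. If all $z_t$ are equal, $O(\log^2\tau)$ gates suffice, without QRAM.*

*Proof.* We use a hierarchical factorization of the kind familiar for semiseparable matrices. For a dyadic interval $I$ with first element $f(I)$, let $C_I$ be the product of the steps (5) with $t\in I$. We claim that $C_I=L_IO_IR_I$ with orthogonal factors, where $O_I$ acts on coordinates $0,f(I)$, and $L_I,R_I$ act on the coordinates in $I$.

The claim is immediate for a singleton. Suppose $I$ has left half $I_1$ and right half $I_2$. Maps on disjoint coordinates commute, so

$$C_I=L_{I_1}L_{I_2}\,(O_{I_2}O_{I_1})\,R_{I_1}R_{I_2}.$$

The middle factor acts on three coordinates. Its Euler decomposition is $L'_IO_IR'_I$, where $L'_I$ and $R'_I$ act on $f(I_1),f(I_2)$. This proves the claim.

Store the $2\times2$ matrices $L'_I,O_I,R'_I$ in a binary tree. Changing one $z_t$ affects only its ancestors. The map $C$ consists of $\log_2\tau$ layers of the $R'_I$, the root matrix $O_{[\tau]}$, and $\log_2\tau$ layers of the $L'_I$. Each layer acts on one bit of $t-1$, conditioned on the lower bits being zero, with a matrix addressed by the higher bits. If the $z_t$ are equal, this matrix depends only on the layer. ∎

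## III. THE FAST-FORWARDED GRADIENT DESCENT ALGORITHM

### A. The quantum step

We may assume that each $V_t$ is a reflection. Otherwise, replace it by $|1\rangle\langle0|\otimes V_t+|0\rangle\langle1|\otimes V_t^\dagger$, conjugated by a Hadamard gate on the new flag qubit. This costs two calls and still block encodes $S_t$.

Let $\Pi$ project onto flag zero, and regard $r_t$ as a vector in its range. Then $V_tr_{t-1}=r_t+G_t$, where $G_t=(I-\Pi)V_tr_{t-1}$ is unnormalized garbage. The multistep isometry is

$$U:r_0\longmapsto(r_\tau,G_1,\dots,G_\tau).$$

Its components are labelled $0,1,\dots,\tau$ in the time register.

**Theorem III.1.** *The isometry $U$ can be implemented to operator norm error $\epsilon$, with clean workspace, using $O(\sqrt{\tau\log(1/\epsilon)/\nu})$ calls to $V$. Each call is accompanied by $O(\log^2\tau+a)$ other gates, where $a$ is the number of flag qubits.*

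Put $L=\ln(1/\epsilon)>1$. If $L\ge\nu\tau$, applying the steps in sequence meets the bound. Otherwise set

$$c^2=\sqrt{L/(\nu\tau)},\qquad z=\sqrt{1-c^2},\qquad\rho=1+\nu c^2/20.$$

Let $K$ be the least power of two with $K(\rho-1)\ge L$. Then $K\le40\sqrt{\tau L/\nu}$.

For $u_0$ in the range of $\Pi$, define $\Gamma(u_0,b)=\big((u_\tau,h_1,\dots,h_\tau),a\big)$ by

$$u_t=zu_{t-1}+c\,\Pi b_t,\qquad h_t=c(I-\Pi)b_t,\qquad a_t=cu_{t-1}-zb_t.\tag{6}$$

On flag zero, this is the map $C$ of Lemma II.4. On the other flag values, it splits $b_t$ into two parts with amplitudes $c$ and $-z$. Thus $\Gamma$ is an isometry, and it makes no calls to $V$.

### B. The multistep algorithm

We add a location register with values $\mathsf{mem}$, $\mathsf{idle}$, $\mathsf{slot}_k$ and $\mathsf{bin}_k$, for $0\le k<4K$.

**Algorithm 1.**

1. Spread the input $r_0$ uniformly over the $4K$ slots, with time label $0$.
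2. For $k=0,\dots,4K-1$, do the following.
   - Apply a Hadamard transform to the two locations $\mathsf{mem},\mathsf{idle}$.
   - Apply $V$ at $\mathsf{mem}$.
   - Apply $\Gamma$ to the pair $(\mathsf{slot}_k,\mathsf{mem})$.
   - Repeat the Hadamard transform, and exchange $\mathsf{idle}$ with $\mathsf{bin}_k$.
3. Flag the component in which the location is the uniform superposition of the last $K$ slots.

### C. Analysis

#### 1. Correctness

Let $\|r_0\|=1$, and omit the common amplitude $1/\sqrt{4K}$. Write $q^{(k)}$ for the content of $\mathsf{mem}$ before round $k$, and $o^{(k)}$ for the content of $\mathsf{slot}_k$ after it. The location $\mathsf{idle}$ is empty at the start of every round. Hence $q^{(0)}=0$ and

$$(o^{(k)},a^{(k)})=\Gamma\big(r_0,Vq^{(k)}/\sqrt2\big),\qquad q^{(k+1)}=q^{(k)}/2+a^{(k)}/\sqrt2.\tag{7}$$

Extend this recurrence to all $k\ge0$. Its norms grow at most as $\sqrt{k+1}$, so the generating functions $q(w)=\sum_kq^{(k)}w^k$, $a(w)$ and $o(w)$ converge for $|w|<1$. The second equation in (7) gives

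$$q(w)/\sqrt2=\zeta\,a(w),\qquad\zeta=\zeta(w):=\frac{w}{2-w}.$$

We therefore solve (6) with $b_t=\zeta V_ta_t$. We obtain $a_t=c(I+z\zeta V_t)^{-1}u_{t-1}$, and then

$$u_t+h_t=(zI+\zeta V_t)(I+z\zeta V_t)^{-1}u_{t-1}.\tag{8}$$

Let $F(\zeta)$ be the resulting map $u_0\mapsto(u_\tau,h_1,\dots,h_\tau)$. It is analytic for $z|\zeta|<1$. Since $V_t^2=I$, the operator in (8) equals $V_t$ at $\zeta=1$, so $F(1)=U$. The constant input has generating function $r_0/(1-w)$. It follows that

$$\sum_{k\ge0}\big(o^{(k)}-Ur_0\big)w^k=\frac{F(\zeta(w))-F(1)}{1-w}\,r_0.\tag{9}$$

The key estimate continues this function beyond the unit disc.

**Lemma III.2.** *The function $F(\zeta(w))$ is analytic on a neighbourhood of the disc $|w|\le\rho$. On this disc, $\|F(\zeta(w))\|^2\le2e^{L/4}$.*

*Proof.* Since $\rho-1\le1/20$, we have

$$|\zeta|^2\le\frac{\rho^2}{(2-\rho)^2}\le1+5(\rho-1)=1+\nu c^2/4.$$

Thus $z^2|\zeta|^2<1$, which proves analyticity.

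Let $P_\pm=(I\pm V_t)/2$. The operator in (8) is $m_+P_++m_-P_-$, where

$$m_\pm=\frac{z\pm\zeta}{1\pm z\zeta},\qquad|m_\pm|^2-1=\frac{c^2(|\zeta|^2-1)}{|1\pm z\zeta|^2}.$$

Put $\beta=(m_+-m_-)/2=c^2\zeta/(1-z^2\zeta^2)$. We claim that

$$|m_+|^2-1\le\nu c^4/4,\qquad|m_-|^2-1\le\nu|\beta|^2.\tag{10}$$

Both left sides are nonpositive if $|\zeta|\le1$. If $|\zeta|>1$, then $\operatorname{Re}w>1$, and so

$$\operatorname{Re}\zeta=\frac{2\operatorname{Re}w-|w|^2}{|2-w|^2}>0.$$

Hence $1\le|1+z\zeta|\le2|\zeta|$. The lower bound gives the first inequality in (10). The upper bound gives $|\beta|^2\ge c^4/(4|1-z\zeta|^2)$, which implies the second.

Write $u=u_{t-1}$. Then $h_t=\beta(I-\Pi)V_tu$. Since $I-S_t^2\succeq\nu(I-S_t)$,

$$\|h_t\|^2=|\beta|^2\langle u,(I-S_t^2)u\rangle\ge2\nu|\beta|^2\|P_-u\|^2.$$

Together with (10), this gives

$$\|u_t\|^2+\|h_t\|^2=|m_+|^2\|P_+u\|^2+|m_-|^2\|P_-u\|^2\le(1+\nu c^4/4)\|u\|^2+\tfrac12\|h_t\|^2.$$

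By induction on $t$,

$$\|u_\tau\|^2+\tfrac12\sum_t\|h_t\|^2\le(1+\nu c^4/4)^\tau\|u_0\|^2\le e^{L/4}\|u_0\|^2.\qquad∎$$

**Lemma III.3.** *Algorithm 1 block encodes $\widetilde U/2$, where $\|\widetilde U-U\|\le\epsilon$.*

*Proof.* The flagged output is $\frac1{2K}\sum_{k=3K}^{4K-1}o^{(k)}$. The singularity of (9) at $w=1$ is removable, and the mean of $|1-w|^{-2}$ on the circle $|w|=\rho$ is $1/(\rho^2-1)$. Parseval's identity and Lemma III.2 therefore give

$$\sum_k\rho^{2k}\|o^{(k)}-Ur_0\|^2\le\frac{8e^{L/4}}{\rho^2-1}\le\frac{4e^{L/4}}{\rho-1}.$$

We have $\ln\rho\ge\frac23(\rho-1)$ and $K(\rho-1)\ge L>1$. By convexity,

$$\|(\widetilde U-U)r_0\|^2\le\frac1K\sum_{k=3K}^{4K-1}\|o^{(k)}-Ur_0\|^2\le\frac{4e^{L/4}\rho^{-6K}}{K(\rho-1)}\le4e^{-15L/4}\le\epsilon^2.\qquad∎$$

#### 2. Running time

Algorithm 1 makes $4K$ calls to $V$. Since $K=O(\tau)$, the location register has $O(\log\tau)$ qubits. By Lemma II.4, each round uses $O(\log^2\tau+a)$ other gates. Replacing $\epsilon$ by a small multiple of $\epsilon^2$ and applying Theorem II.1(ii) proves Theorem III.1. ∎

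**Corollary III.4.** *Suppose that $\theta_0$ and $r_0$ have norm at most $1$ and can be prepared as flagged components of unit vectors. Given a lower bound $\sigma\le\|\theta_\tau\|$, the state $|\theta_\tau\rangle$ of (1) can be prepared to error $\epsilon$ with*

$$O\!\left(\frac{\tau^{3/2}}{\sigma}\sqrt{\frac1\nu\log\frac{2\tau}{\sigma\epsilon}}\right)$$

*expected calls to $V$ and $O(\tau/\sigma)$ expected preparations.*

*Proof.* We sum the terms as in [2]. Create a uniform superposition over the $\tau+1$ terms of (1). For the term $\theta_0$, use its preparation. For the term $r_t$, prepare $r_0$ and apply Theorem III.1 with $V_s$ replaced by the identity for $s>t$. Use error $\epsilon\sigma/(4\tau+4)$.

Undoing the superposition leaves a flagged component within this error of $\theta_\tau/(\tau+1)$. Theorem II.1(i) completes the proof. ∎

## IV. STOCHASTIC GRADIENT DESCENT FOR WEIGHTED LEAST SQUARES

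Both algorithms in this section embed the iteration (2) in a linear system with a small condition number.

### A. Batches in arbitrary order

We need a form of the classical energy inequality for the least mean squares filter [23].

**Lemma IV.1.** *Let $g_t=X_t\theta_{t-1}-\eta_t$ and $\theta_t=\theta_{t-1}-X_t^Tg_t+f_t$, with $\|X_t\|\le1$. Put $R=(\|\theta_0\|^2+\|\eta\|^2)^{1/2}+\sum_t\|f_t\|$. Then $\|\theta_t\|\le R$ for all $t$, and $\|g\|\le2R$.*

*Proof.* Expanding the square and using $\|X_t^Tg_t\|\le\|g_t\|$ gives

$$\|\theta_{t-1}-X_t^Tg_t\|^2+\|g_t+\eta_t\|^2\le\|\theta_{t-1}\|^2+\|\eta_t\|^2.$$

Thus step $t$ increases the norm of the vector

$$(\theta_t,\ g_1+\eta_1,\dots,g_t+\eta_t,\ \eta_{t+1},\dots,\eta_\tau)$$

by at most $\|f_t\|$. This norm never exceeds $R$, and both claims follow. ∎

**Theorem IV.2.** *Let $X_t=\mu_t\widehat X_t$ with known $\mu_t\in[0,1]$, and let $T=\max(1,\sum_t\mu_t^2)$. The state $|\theta_\tau\rangle$ of (2) can be prepared to error $\epsilon$ with $O(\Lambda\sqrt T\log(\Lambda/\epsilon))$ expected calls to a block encoding of $\widehat X=\bigoplus_t\widehat X_t$ and to the preparation of $|y\rangle$.*

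*Proof.* Put $\gamma=1/\sqrt T$ and $z_t=1-\gamma\mu_t^2$. To a sequence $\xi$ of vectors, associate a path $\theta$ and a sequence $E\xi$ by

$$\theta_0=0,\qquad\theta_t=z_t\theta_{t-1}+\mu_t\xi_t,\qquad(E\xi)_t=\gamma\mu_t\theta_{t-1}.$$

Then $\theta_t-\theta_{t-1}=\mu_t(\xi-E\xi)_t$ and $\|E\xi\|\le\max_t\|\theta_t\|$.

The matrix $E$ is strictly lower triangular, with entries $E_{ts}=\gamma\mu_t\mu_s\prod_{s<j<t}z_j$. Let $C'$ be the matrix $C$ of Lemma II.4 without row and column $0$. Then

$$E=\Delta\big(C'+\operatorname{diag}(z_t)\big)\Delta,\qquad\Delta=\operatorname{diag}\big((1+z_t)^{-1/2}\big).$$

So $E/2$ can be block encoded without calls to $\widehat X$.

Define a square matrix $M$ by $M(\xi,g,v)=(e_1,e_2,e_3)$, where

$$\begin{aligned}
\widehat XE\xi-\gamma g&=e_1,\\
(I-E)\xi+\widehat X^Tg&=e_2,\\
\gamma v-\textstyle\sum_t\gamma\mu_t(\xi-E\xi)_t&=e_3.
\end{aligned}\tag{11}$$

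The vector $(\gamma\mu_t)_t$ has norm at most $1$. Hence a constant multiple of $M$ can be block encoded with $O(1)$ calls.

*Condition number.* Equations (11) imply

$$g_t=X_t\theta_{t-1}-e_{1,t}/\gamma,\qquad\theta_t=\theta_{t-1}-X_t^Tg_t+\mu_te_{2,t},\qquad v=\theta_\tau+e_3/\gamma.$$

By Cauchy–Schwarz, Lemma IV.1 applies with $R\le(\|e_1\|+\|e_2\|)/\gamma$. Therefore

$$\|g\|\le2R,\qquad\|\xi\|\le\|E\xi\|+\|g\|+\|e_2\|\le3R+\|e_2\|,\qquad\|v\|\le R+\|e_3\|/\gamma.$$

So $M$ is invertible and $\|M^{-1}\|=O(\sqrt T)$.

*Weight of the output.* For the right side $(\gamma y,0,0)$, the path is exactly (2), and $v=\theta_\tau$. Let $\theta^*$ attain the minimum in (3). The path $\theta_t-\theta^*$ starts at $-\theta^*$, has labels $y_t-X_t\theta^*$, and has the same residuals $g_t$.

Lemma IV.1 applies to this path with $R=D$. It gives $\|g\|\le2D$ and $\|\theta_t\|\le2D$, and hence $\|\xi\|\le4D$. The whole solution has norm at most $5D\le5\Lambda\|\theta_\tau\|$. Now apply (4). ∎

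The other gates cost a polylogarithmic factor if the $\mu_t$ are all equal, or if they are stored using Lemma II.4 and a state preparation tree.

### B. Batches in random order

A random sequence is *exchangeable* if permuting its terms does not change its distribution. This includes independent identically distributed batches, and a uniformly random ordering of any fixed list. If padding is needed, we insert the zero batches at uniformly random positions, which preserves exchangeability.

**Theorem IV.3.** *Let $X_1,\dots,X_\tau$ be exchangeable, with $\|X_t\|\le1$. With probability at least $1-\delta$, the following holds for all labels $y$ and all $\Lambda$ satisfying (3). Given a block encoding of $X/\mu$ with $\mu\ge1$, the state $|\theta_\tau\rangle$ of (2) can be prepared to error $\epsilon$ with*

$$\Lambda\mu\cdot\mathrm{polylog}\big(n\tau\Lambda/(\epsilon\delta)\big)$$

*expected calls to this encoding and to the preparation of $|y\rangle$.*

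We first fix notation. Let $\ell=1+\log_2\tau$ and $\mathcal X=\bigoplus_tX_t$. For a family $v=(v_I)$ of vectors in $\mathbb R^n$, indexed by the dyadic intervals of $[\tau]$, put

$$(\Psi v)_t=\sum_{I\ni t}v_I.$$

Let $(Jv)_I=v_{I'}$ if $I$ is a right half with left sibling $I'$, and let $(Jv)_I=0$ otherwise. Then

$$\Psi J\Psi^T=\Sigma,\qquad\text{where }(\Sigma d)_t=\sum_{s<t}d_s.\tag{12}$$

Fix a level $1\le j<\ell$. Let $t^*$ be the mirror image of $t$ in its dyadic interval of length $2^j$, and put $(R_jx)_t=x_{t^*}$. Let $\sigma_t=1$ on the left half of that interval and $\sigma_t=-1$ on its right half.

Randomness enters only through the next lemma.

**Lemma IV.4.** *Let $\lambda=16\ell\ln(8n\tau\ell/\delta)$. With probability at least $1-\delta$, for all $j$ and $v$,*

$$\|\mathcal XR_j\Psi v\|\le2\|\mathcal X\Psi v\|+2\sqrt\lambda\,\|v\|.\tag{13}$$

*Proof.* Fix $j$. Swapping each pair $X_t,X_{t^*}$ independently with probability $1/2$ preserves the distribution. We may therefore fix the sequence and use only the randomness of these swaps.

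Let $Z$ and $Z'$ be the matrices of the quadratic forms $\|\mathcal X\Psi v\|^2$ and $\|\mathcal XR_j\Psi v\|^2$. Reversing every swap exchanges them, so they have a common mean $\overline Z$. Each is a sum of independent positive semidefinite matrices, one per pair, of dimension at most $2n\tau$. Each summand has norm at most $2\ell$, because $\|(\Psi v)_t\|^2\le\ell\|v\|^2$.

Add $\lambda I$, split into deterministic summands of norm at most $2\ell$, and conjugate by $(\overline Z+\lambda I)^{-1/2}$. Theorem II.3 applies with $R=2\ell/\lambda$. Except with probability $8n\tau e^{-\lambda/(16\ell)}=\delta/\ell$, it gives

$$Z'\preceq2(\overline Z+\lambda I)\preceq4(Z+\lambda I).$$

A union bound over $j$ completes the proof. ∎

Define a square matrix $N$ by $N(g,v,x)=(e_1,e_2,e_3)$, where

$$\mathcal X\Psi v-g=e_1,\qquad v+J\Psi^T\mathcal X^Tg=e_2,\qquad x+X^Tg=e_3.\tag{14}$$

**Lemma IV.5.** *If (13) holds, then $N$ is invertible and $\|N^{-1}\|=O(\ell^2\lambda)$.*

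*Proof.* It suffices to bound every solution of (14) with $\|e\|\le1$. Put $d=\mathcal X^Tg$ and $u=\Psi^Td$, so that $u_I=\sum_{t\in I}d_t$. Let $G=\|g\|+1$. From (12) and (14),

$$\|d\|\le\|g\|,\qquad\|\mathcal X\Psi v\|\le G,\qquad\|v\|\le\|u\|+1,\qquad\Sigma d=\Psi(e_2-v).\tag{15}$$

*The energy estimate.* Take the inner product of the first equation in (14) with $g$, and substitute $v=e_2-Ju$. This gives

$$\|g\|^2=\langle u,e_2\rangle-\langle d,\Sigma d\rangle-\langle g,e_1\rangle.$$

Here $2\langle d,\Sigma d\rangle=\|\sum_td_t\|^2-\|d\|^2\ge-\|g\|^2$. Hence $\|g\|^2\le2\|u\|+2\|g\|$, and so

$$G^2\le2\|u\|+4G.\tag{16}$$

*The mirror estimate.* Let $I$ have length $2^j\ge2$. For $t$ in its left half, put $W_t=\sum_{s=t}^{t^*}d_s$, and take the next, empty, sum to be zero. Then

$$\|W_t\|^2-\|W_{t+1}\|^2=2\big\langle d_t+d_{t^*},(\Sigma d)_{t^*}-(\Sigma d)_t\big\rangle+\|d_{t^*}\|^2-\|d_t\|^2.$$

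The left side telescopes to $\|u_I\|^2$. Summing over the level, with $\sigma=\operatorname{diag}(\sigma_t)$, gives

$$\sum_{|I|=2^j}\|u_I\|^2\le2\big\langle d,\sigma(R_j\Psi-\Psi)(e_2-v)\big\rangle+G^2.\tag{17}$$

We bound the contributions of $e_2$ and $v$ separately. First, $\sigma(R_j\Psi-\Psi)e_2=\Psi e'$, where

$$e'_I=\begin{cases}\sigma_I(e_{2,I^*}-e_{2,I})&\text{if }|I|<2^j,\\0&\text{otherwise.}\end{cases}$$

Here $I^*$ is the mirror image of $I$, and $\sigma_I$ is the constant value of $\sigma$ on $I$. Therefore $|\langle d,\Psi e'\rangle|=|\langle u,e'\rangle|\le2\|u\|$.

Second, (13) and (15) give

$$\big|\langle d,\sigma(R_j\Psi-\Psi)v\rangle\big|\le\|g\|\big(\|\mathcal XR_j\Psi v\|+\|\mathcal X\Psi v\|\big)\le G\big(3G+2\sqrt\lambda(\|u\|+1)\big).$$

Substitute both bounds into (17) and sum over the levels. The singletons contribute $\|d\|^2\le G^2$. Since $G,\lambda\ge1$, we obtain

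$$\|u\|^2\le\ell\sqrt\lambda\,\big(8G\|u\|+11G^2\big).$$

Thus $\|u\|\le19\ell\sqrt\lambda\,G$. By (16), $G=O(\ell\sqrt\lambda)$, and then $\|u\|=O(\ell^2\lambda)$. Finally, $X^Tg=u_{[\tau]}$, so both $\|v\|$ and $\|x\|$ are at most $\|u\|+1$. ∎

*Proof of Theorem IV.3.* We first block encode $\mathcal X\Psi$. On one level, the input is $\sum_I|I\rangle\otimes v_I$. Apply $X/\mu$ to the second register. The resulting row index contains a batch index $t$. Subtract from the first register the label of the interval containing $t$, and require the result to be zero. This block encodes the restriction of $\mathcal X\Psi/\mu$ to that level.

Projecting a level register onto its uniform superposition sums the levels, with normalization $\mu\sqrt\ell$. The map $J$ is a partial permutation. So $N$ has a block encoding with normalization $O(\mu\sqrt\ell)$ that uses $O(1)$ calls.

Now take the right side $(y,0,0)$. By (12) and (14),

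$$(\Psi v)_t=-\sum_{s<t}X_s^Tg_s,\qquad g_t=X_t(\Psi v)_t-y_t.$$

Induction gives $(\Psi v)_t=\theta_{t-1}$, and therefore $x=\theta_\tau$.

Let $\theta^*$ attain the minimum in (3). Let $v^*$ equal $\theta^*$ on the interval $[\tau]$ and vanish on all other intervals. Then

$$N(g,v-v^*,x)=(y-X\theta^*,-v^*,0),$$

and this vector has norm $D$. By Lemmas IV.4 and IV.5, the solution $(g,v,x)$ has norm $O(\ell^2\lambda D)$. Apply (4) with $R=O(\ell^2\lambda\Lambda)$ and $\kappa=O(\ell^{5/2}\lambda\mu)$. ∎

### C. Running time in the QRAM data structure model

Let $A\in\mathbb R^{m\times n}$ and $b$ be the weighted examples and labels, with $A$ stored as in [2]. We also store the sampling schedule and its inverse lists. These tables are independent of the data and are linear in the length of the schedule. As usual in this model, we count the time after preprocessing.

**Corollary IV.6.** *Suppose the schedule is exchangeable and independent of $A$, the step size $\alpha$ satisfies $\|X_t\|\le1$, and no example is used more than $P$ times. With probability at least $1-\delta$ over the schedule, $|\theta_\tau\rangle$ can be prepared in expected time*

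$$\widetilde O\big(\Lambda\,(1+\mu(A)\sqrt{\alpha P})\big).$$

*Entries of $A$ and $b$ can be updated in polylogarithmic time.*

*Proof.* We have $X=\sqrt\alpha\,QA$, where $Q$ selects the scheduled rows. To block encode $Q/\sqrt P$, map $|i\rangle$ to the uniform superposition of $|i,o\rangle$ over $o\in[P]$. Then use the tables to replace $(i,o)$ by the position of the $o$-th occurrence of $i$, flagging occurrences that do not exist. This gives $X$ the normalization $\mu(A)\sqrt{\alpha P}$.

If example $i$ occurs $P_i$ times, store the numbers $\sqrt{P_i}\,b_i$ in a state preparation tree. Spreading each index over its occurrences then prepares $|y\rangle$. Theorem IV.3 now applies, and all its other operations take polylogarithmic time per call. ∎

For $\tau$ independent uniform samples, $P=O(\tau/m+\log(m/\delta))$ with probability at least $1-\delta$. If $A$ has unit rows and at most $s$ nonzero entries per column, the choice $p=1$ gives $\mu(A)\le\sqrt s$. This proves the Kaczmarz bound in Section I C.

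## V. LOWER BOUNDS

We use the hybrid argument [24]. Suppose two oracles differ by $O(\eta)$ in operator norm, and the required output states are at a constant angle. Then an algorithm with sufficiently small constant error makes $\Omega(1/\eta)$ calls. By Markov's inequality, this also holds for the expected number of calls.

**Theorem V.1.** *The following numbers of calls are necessary in the worst case. In (ii)–(iv), the error is a sufficiently small constant.*

(i) *$\Omega(\sqrt{\tau\log(1/\epsilon)})$ in Theorem III.1, for $\nu=1$ and $2^{-\tau}\le\epsilon\le1/3$.*

(ii) *$\Omega(\tau^{3/2})$ in Corollary III.4, for $\nu=1$ and $\|\theta_\tau\|=\Theta(1)$.*

(iii) *$\Omega(\Lambda\sqrt\tau)$ in Theorems IV.2 and IV.3, for $T=\mu^2=\tau$ and $\Lambda\ge2$.*

(iv) *$\Omega(\mu^2)$ with the oracle of Theorem IV.3 and $\Lambda=O(1)$, if the order is arbitrary.*

*Proof.* (i) For $x\in\{0,1\}^\tau$, let $V_t$ flip the flag when $x_t=1$. Then $S_t=1-x_t$. After $q$ calls, the real part of the flag-zero amplitude is a polynomial in $x$ of degree at most $q$. It approximates $\prod_t(1-x_t)$ within $\epsilon$. Every such polynomial has degree $\Omega(\sqrt{\tau\log(1/\epsilon)})$ [25].

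(ii) Take $\tau$ large, $k=\lfloor\tau/20\rfloor$, $\theta_0=0$ and $r_0=(1,0)$. The first $k$ steps are $(\cos\phi)I$, block encoded by a reflection with entries $\pm\cos\phi$ and $\sin\phi$. The next three project onto the directions at angles $\pi/3$, $2\pi/3$ and $\pi$. Then come $j$ identity steps, and all later steps are zero. Direct summation gives

$$\theta_\tau=\cos^k\phi\,\Big(f(\phi)-\frac j8,\ \frac{3\sqrt3}8\Big),\qquad f(\phi)=\sum_{i=0}^k\cos^{-i}\phi.$$

For $1/(2\sqrt k)\le\phi\le1/\sqrt k$, we have $\cos^k\phi\ge1/2$, $f\le2(k+1)$ and $f'=\Omega(k^{3/2})$. So there are an integer $j\le16(k+1)$ and angles $\phi,\phi'$ in this range with

$$f(\phi)=j/8,\qquad f(\phi')=j/8+1,\qquad|\phi-\phi'|=O(k^{-3/2}).$$

The two outputs have norm $\Theta(1)$ and are at a constant angle. The hybrid argument applies.

(iii) Let every batch be $X_t=\operatorname{diag}(1,\eta)$, with labels $y_t=(1,\Lambda/(2\sqrt\tau))$. A constant sequence is exchangeable. Compare $\eta=0$ with $\eta=2/(\Lambda\sqrt\tau)$. The outputs are, respectively,

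$$(1,0)\qquad\text{and}\qquad\Big(1,\ \frac1\tau\sum_{i=0}^{\tau-1}(1-\eta^2)^i\Big).$$

The last coordinate lies in $[1/2,1]$, because $\eta^2\le1/\tau$. The choice $\theta=(1,0)$ verifies (3) in both cases. The natural block encodings of $\bigoplus_tX_t$, and those of $X/\sqrt\tau$, differ by $O(\eta)$ between the two cases.

(iv) Let $k\ge2$, and write $\theta=(\theta^{(1)},\dots,\theta^{(k+1)})$ with blocks in $\mathbb R^2$. Let $O_\eta$ be the rotation by $\eta$. The first batch is the equation $\theta^{(1)}=(1,0)$. Then, for $i=1,\dots,k$ and, within each $i$, for $j=1,\dots,k$, use the batch

$$-\sin\frac{j\pi}{2k}\;\theta^{(i)}+\cos\frac{j\pi}{2k}\;O_\eta\theta^{(i+1)}=0.$$

Each batch has orthonormal rows, so its step projects onto its solution set. The $k$ steps with index $i$ move the iterate from block $i$ to block $i+1$, and multiply it by $\cos^k(\pi/2k)\,O_\eta^{-1}$.

Hence $\|\theta_\tau\|=\cos^{k^2}(\pi/2k)=\Omega(1)$. Since $D\le\|y\|=1$, we may take $\Lambda=O(1)$. The outputs for $\eta=0$ and $\eta=\pi/(2k)$ are orthogonal.

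The two stacked matrices have norm at most $\sqrt{2k}$ and differ by at most $\pi/(2\sqrt k)$. Take $\mu=3\sqrt k$. The standard unitary dilation is Lipschitz on matrices of norm at most $1/2$, so the two oracles differ by $O(1/k)$. Therefore $\Omega(k)=\Omega(\mu^2)$ calls are necessary. ∎

The assumption $\nu>0$ in Theorem III.1 is also needed. With $S_t=(-1)^{x_t}$, the product is the parity of $x$, whose approximate degree is $\tau$.
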